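# A Linearized Backward Pass Finds the Best Halfspace for Random Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimizing the number of training errors of a linear classifier is NP-hard. For $n$ Gaussian points in $\mathbb R^d$ with random labels, the minimal error has been studied since the work of Gardner and Derrida in 1988. We determine it far above capacity and show that it can be reached efficiently. As $d\to\infty$ and $n/d\to\infty$, the minimal fraction of errors is $\frac12-(c_0+o(1))\sqrt{d/n}$, where
$$c_0=\frac1{\sqrt{2\pi}}\left(1+\frac{\pi+2\log(1+\sqrt2)}{2\sqrt2}\right)\approx1.091 .$$
A deterministic algorithm attains $c_0-\epsilon$ in $O(\epsilon^{-1}\log\epsilon^{-1})$ passes over the data, with no unproved assumption on the landscape. Its first pass is linear backpropagation (LinBP), and its later passes replace the activation derivative by an average. We also treat margins $|\kappa|\le2$, the Kolmogorov–Smirnov statistic of projection pursuit, and the global maximum of a wide random two-layer ReLU network.

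## 1 Introduction

Backpropagation (BP) is the standard tool for fitting neural networks, yet it cannot be applied to the most basic objective in classification, the number of errors. This loss is piecewise constant, so its gradient vanishes almost everywhere. Even for a single neuron, minimizing it is NP-hard [1]. It remains NP-hard to classify 51% of the points correctly when 99% is possible [2].

Linear backpropagation (LinBP), introduced by Guo *et al.* [3], omits activation derivatives from the backward pass. Li *et al.* [4] studied it in Gaussian ReLU models. Their main observation is that the modified pass has an explicit mean and can give a better direction than the true gradient. The modified pass also makes sense when there is no useful gradient at all.

In this paper, we use this idea on a question of Gardner and Derrida [5]: how few errors can a perceptron make on random patterns that are too many to store, and can such a perceptron be found? We answer both parts to leading order when the number of patterns per weight is large. One LinBP pass obtains about 37% of the best possible improvement over guessing. Suitably averaged backward passes obtain all of it.

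Section 2 reviews the problem and earlier work. Section 3 gives the algorithm and the results, and Section 4 concludes. All proofs are in the appendices.

## 2 Background and Preliminary Knowledge

### 2.1 The Perceptron above Capacity

Let $\mathbf x_1,\dots,\mathbf x_n$ be independent $N(0,\mathbf I_d)$ vectors, and let the labels $y_i\in\{\pm1\}$ be independent of them. The training error of a unit vector $\mathbf w$ at margin $\kappa$ is
$$\mathcal E_\kappa(\mathbf w)=\frac1n\,\#\{i:\ y_i\mathbf x_i^T\mathbf w<\kappa\}.$$
Its mean is $\Phi(\kappa)$, where $\Phi$ is the normal distribution function. At $\kappa=0$, zero error is possible up to the capacity $n/d=2$ [6].

Above capacity, Gardner and Derrida [5] proposed a replica symmetric formula for $\min\mathcal E_\kappa$, and Stojnic [7] proved that it is a one-sided bound. The formula was found to be unstable (see [8]). Györgyi and Reimann [9] gave a non-rigorous solution with continuous replica symmetry breaking. They worked it out in a joint limit of high temperature and large $n/d$, which is the closest precursor of our analysis. Vapnik–Chervonenkis (VC) theory gives $\min\mathcal E_0\ge\frac12-C\sqrt{d/n}$ with a constant that is not sharp [10].

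More recently, a variational formula was proved for the perceptron free energy with any bounded continuous potential [11]. Montanari and Zhou [12] characterized the value reached by a class of message passing algorithms, and Huang, Sellke and Sun [13] studied the threshold for Lipschitz algorithms. Global optimality of message passing is obtained in [12] under a "no overlap gap" hypothesis, as in earlier work on negative margins [14]. To our knowledge, the sharp constant in the VC bound has not been established, and no efficient algorithm has been proved to reach it.

### 2.2 Spherical Spin Glasses

We use one result from spin glass theory.

**Fact 1** (Chen and Sen [15, Theorem 1]; see also [16]). *Let $\zeta$ be a polynomial with nonnegative coefficients and $\zeta(0)=0$. Let $G$ be the centered Gaussian process on the unit sphere of $\mathbb R^d$ with covariance $\zeta(\mathbf w^T\mathbf w')$. For every continuous, concave, nonincreasing $\phi:[0,1]\to(0,\infty)$,*
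$$\lim_{d\to\infty}\frac{\mathbb E\max G}{\sqrt d}\le\frac12\left(\zeta'(1)\phi(1)-\int_0^1\zeta'\phi'\,dq+\int_0^1\frac{dq}{\phi}\right).\tag{1}$$

To pass from the notation of [15] to Eq. (1), put $\phi(q)=L-\int_0^q\alpha$ and $h^2=\zeta'(0)$, and integrate by parts. By rotation invariance, the linear part of $G$ is asymptotically equivalent to their external field $h$.

We also borrow several techniques. Optimization by orthogonal steps from the origin is due to Subag [17], with a message passing version by Montanari [18]. Our two-stage schedule follows the treatment of external fields by Sellke [19], and the conditioning method is Bolthausen's [20]. The reduction to a Gaussian model parallels [21] and uses Lindeberg's method as in [22].

### 2.3 Linear Backpropagation

Let $\mathbf X$ have rows $\mathbf x_i^T$, and let $\mathbf a\in\{\pm1\}^n$ be independent of $\mathbf X$. Throughout, $\sigma$ is either a step $\sigma(s)=\mathbb 1\{s\ge\kappa\}$ or the ReLU. We maximize
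$$F(\mathbf w)=\sum_{i=1}^na_i\big(\sigma(\mathbf x_i^T\mathbf w)-\bar\sigma\big),\qquad\bar\sigma=\mathbb E\sigma(Z),\quad Z\sim N(0,1),\tag{2}$$
over unit vectors. BP computes $\mathbf X^T(\mathbf a\odot\sigma'(\mathbf X\mathbf w))$, where $\odot$ is the entrywise product. For a step, this is zero. LinBP, like the straight-through estimator [23], computes $\mathbf X^T\mathbf a$.

Up to scale, LinBP is the backward pass averaged over a completely unknown $\mathbf w$. This suggests how to continue. Suppose that a part of $\mathbf w$ with squared norm $q<1$ has been chosen. Averaging only over the remaining part gives the activation
$$\sigma_q(s)=\mathbb E\,\sigma\big(s+\sqrt{1-q}\,Z\big).$$
Its derivative $\sigma_q'$ is the $N(\kappa,1-q)$ density for a step, and $\Phi(s/\sqrt{1-q})$ for the ReLU.

## 3 Theoretical Analyses

All limits are taken as $d\to\infty$ and $n/d\to\infty$, at arbitrary relative rates. Thus a limit in probability holds to accuracy $\epsilon$, with probability $1-\epsilon$, whenever $d\ge K$ and $n\ge Kd$ for a constant $K=K(\epsilon)$. In particular, large fixed ratios $n/d$ are covered.

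### 3.1 Theoretical Analyses for the Averaged Backward Pass

Fix a *schedule* $0=q_0<q_1<\dots<q_T<1$ and put $\eta_t=\sqrt{q_t-q_{t-1}}$. Averaged backpropagation (AvgBP) starts at $\mathbf m_0=0$ and repeats the following for $t=1,\dots,T$.

1. Compute $\mathbf h_t=\mathbf a\odot\sigma'_{q_{t-1}}(\mathbf X\mathbf m_{t-1})$.
2. Project $\mathbf X^T\mathbf h_t$ orthogonally to $\mathbf u_1,\dots,\mathbf u_{t-1}$, and normalize it to obtain $\mathbf u_t$.
3. Set $\mathbf m_t=\mathbf m_{t-1}+\eta_t\mathbf u_t$.

The output is the unit vector $\hat{\mathbf w}=\mathbf m_T+\sqrt{1-q_T}\,\mathbf u_{T+1}$. Here $\mathbf u_{T+1}$ is a unit vector orthogonal to $\mathbf u_1,\dots,\mathbf u_T$, chosen from them by any fixed rule. The first pass is LinBP. The total cost is $O(Tnd)$ arithmetic operations and evaluations of $\sigma_q'$.

Define the *kernel* $\xi(q)=\mathrm{Cov}(\sigma(Z),\sigma(Z'))$, where $Z,Z'$ are standard Gaussians with correlation $q$. By the Hermite expansion, $\xi(q)=\sum_{p\ge1}\gamma_p^2q^p$ with $\sum\gamma_p^2<\infty$. Differentiating in the correlation gives
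$$\xi'(q)=\frac{e^{-\kappa^2/(1+q)}}{2\pi\sqrt{1-q^2}}\quad\text{(step)},\qquad\xi'(q)=\frac{\pi-\arccos q}{2\pi}\quad\text{(ReLU)}.\tag{3}$$
The second expression is the angular coefficient in [4, Lemma 1].

In both cases $\xi'(0)>0$, $\xi''(q)\le C(1-q)^{-3/2}$, and $\xi''/\xi'\to\infty$ as $q\to1$. All derivatives of $\xi$ are positive on $(0,1)$. Hence $q\xi''(q)-\xi'(q)$ is increasing and has a unique zero $q_\star\in(0,1)$. Put
$$c(\xi)=q_\star\sqrt{\xi''(q_\star)}+\int_{q_\star}^1\sqrt{\xi''(q)}\,dq.\tag{4}$$

Our first lemma gives the exact gain of each pass.

**Lemma 1.** *Let $\Delta_1=\xi'(0)$, and let $\Delta_t=\xi'(q_{t-1})-\xi'(q_{t-2})$ for $t\ge2$. For every fixed schedule, in probability,*
$$\frac{F(\hat{\mathbf w})}{\sqrt{nd}}\to V:=\sum_{t=1}^T\sqrt{(q_t-q_{t-1})\Delta_t}.$$

Appendix D constructs schedules for which $V$ approaches $c(\xi)$. To show that no unit vector does better, we use the following condition:
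$$\text{(C)}\qquad(\xi'')^{-1/2}\ \text{is concave on }[q_\star,1).$$

**Lemma 2.** *Let $\xi$ be one of the kernels in Eq. (3), and suppose that it satisfies (C). Let $F$ be built from a step or ReLU whose kernel $\tilde\xi$ satisfies $\tilde\xi'\le\xi'$ on $[0,1)$. Then*
$$\limsup\frac{\mathbb E\max F}{\sqrt{nd}}\le c(\xi).$$

For spin glasses, Eq. (4) appears in [15, Proposition 2] under concavity on all of $(0,1]$. The step with $\kappa=0$ does not have this property. Its function $(\xi'')^{-1/2}$ is convex up to $q_\star$ and turns concave exactly there, which is just enough.

**Lemma 3.** *Condition (C) holds for the ReLU and for every step with $|\kappa|\le2$.*

### 3.2 Theoretical Analyses for Model Training

Let $c_\kappa$ be the constant in Eq. (4) for the step at $\kappa$. To train a perceptron, we run AvgBP on the rows $y_i\mathbf x_i^T$ with all $a_i=1$.

**Theorem 1.** *Fix $|\kappa|\le2$, and let $d\to\infty$ and $n/d\to\infty$.*

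*(a) In $L^1$,*
$$\sqrt{n/d}\,\Big(\Phi(\kappa)-\min_{\|\mathbf w\|=1}\mathcal E_\kappa(\mathbf w)\Big)\to c_\kappa.$$
*At zero margin, $c_0=\frac1{\sqrt{2\pi}}\Big(1+\frac{\pi+2\log(1+\sqrt2)}{2\sqrt2}\Big)$.*

*(b) For every $\epsilon\in(0,\frac12)$, there is an explicit schedule of length $T=O(\epsilon^{-1}\log\epsilon^{-1})$, independent of $n$ and $d$, such that with probability tending to one,*
$$\mathcal E_\kappa(\hat{\mathbf w})\le\min_{\|\mathbf w\|=1}\mathcal E_\kappa(\mathbf w)+\epsilon\sqrt{d/n}.$$

Theorem 1 gives an approximation scheme for the improvement over guessing, which is itself of order $\sqrt{d/n}$. Its running time is linear in the size of the data. By comparison, Lemma 1 shows that one LinBP pass at $\kappa=0$ reaches at most $1/\sqrt{2\pi}\approx0.399$.

The same constant governs several classical statistics.

**Corollary 1.** *The following hold in the same limit, with $o(1)$ understood in $L^1$.*

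*(a) For independent uniform labels, the minimal error over all affine halfspaces is $\frac12-(c_0+o(1))\sqrt{d/n}$. Hence their Rademacher complexity, as $\pm1$-valued functions of Gaussian data, is $(2c_0+o(1))\sqrt{d/n}$.*

*(b) The Tukey depth of the origin, $\min_{\|\mathbf w\|=1}\frac1n\#\{i:\mathbf x_i^T\mathbf w\le0\}$, is $\frac12-(c_0+o(1))\sqrt{d/n}$.*

*(c) The largest Kolmogorov–Smirnov distance of a projection is*
$$\sup_{\|\mathbf w\|=1,\ s\in\mathbb R}\Big|\tfrac1n\#\{i:\mathbf x_i^T\mathbf w\le s\}-\Phi(s)\Big|=(c_0+o(1))\sqrt{d/n}.$$

Part (c) gives the sharp form of the principle that all projections of a Gaussian sample look Gaussian when $n\gg d$ [24], [25]. AvgBP finds a nearly worst projection.

### 3.3 Theoretical Analyses for Output Maximization

If we exchange the roles of data and weights, Eq. (2) becomes a two-layer network viewed as a function of its input. Bounding the output of a ReLU network is NP-hard in general [26]. For random networks, a short gradient step is known to change the sign of the output [27]. We obtain the global maximum.

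**Theorem 2.** *Let $g(\mathbf x)=\mathbf a^T\mathrm{ReLU}(\mathbf W\mathbf x)$, where $\mathbf W\in\mathbb R^{n\times d}$ is standard Gaussian and $\mathbf a$ is an independent uniform sign vector. Let $\theta_\star\in(0,\pi/2)$ solve $\cot\theta=\pi-\theta$. As $d\to\infty$ and $n/d\to\infty$, in probability,*
$$\frac{\max_{\|\mathbf x\|\le1}g(\mathbf x)}{\sqrt{nd}}\to\frac1{\sqrt{2\pi}}\left(\frac{\cos\theta_\star}{\sqrt{\sin\theta_\star}}+\int_0^{\theta_\star}\sqrt{\sin\theta}\,d\theta\right)\approx0.701.$$
*With probability tending to one, AvgBP reaches a fraction $1-\epsilon$ of this maximum in $O(\epsilon^{-1}\log\epsilon^{-1})$ passes.*

### 3.4 Discussions about $\kappa$ and $n/d$

The restriction $|\kappa|\le2$ is close to the limit of our argument. Appendix C shows that (C) fails at $\kappa=\sqrt{14/3}\approx2.16$, and we do not claim optimality for such margins.

Our results concern the leading term for large $n/d$. They do not evaluate the minimal error at a given ratio such as $n/d=3$, and they leave open whether a smaller computational gap exists there.

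## 4 Conclusion

We have determined the minimal training error of a perceptron far above capacity and shown that it can be reached efficiently to leading order. The algorithm interprets LinBP as an average over unknown weights, and narrows that average as the weights are chosen. For the step and the ReLU, the gains of its passes add up to the spin glass upper bound.

## Appendix A: Proof of Lemma 1

We condition on $\mathbf a$. Constants may depend on $\sigma$ and the schedule. For $q<1$, both $\sigma_q'$ and $\sigma_q''$ are bounded. Adding Gaussian variances gives
$$\mathbb E\sigma_{q_t}(s+\eta_tZ)=\sigma_{q_{t-1}}(s),\qquad\mathbb E\sigma'_{q_t}(s+\eta_tZ)=\sigma'_{q_{t-1}}(s).\tag{5}$$

**Step 1: an equivalent iteration.** Obtain $\mathbf v_t$ by orthonormalizing $\mathbf h_t$ against $\mathbf v_1,\dots,\mathbf v_{t-1}$. If $\mathbf h_t$ lies in their span, choose an orthogonal unit vector by a fixed rule. Put $\rho_t=\mathbf h_t^T\mathbf v_t\ge0$.

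Let $\mathbf P_t$ and $\mathbf Q_t$ be the projections onto the spans of $\mathbf v_1,\dots,\mathbf v_t$ and $\mathbf u_1,\dots,\mathbf u_t$. We analyze the iteration in which the unit vector $\mathbf u_t$ is defined by
$$\mathbf Q_{t-1}^\perp\mathbf X^T\mathbf v_t=\chi_t\mathbf u_t,\qquad\chi_t\ge0.$$
Then $\mathbf X^T\mathbf v_s\in\mathrm{span}(\mathbf u_1,\dots,\mathbf u_s)$ for every $s$, so $\mathbf Q_{t-1}^\perp\mathbf X^T\mathbf h_t=\rho_t\chi_t\mathbf u_t$. This iteration therefore agrees with AvgBP when all $\rho_t\chi_t$ are positive. Steps 2 and 3 show that this event has probability tending to one.

**Step 2: the law of the forward pass.** Let $\mathbf z_1',\mathbf z_2',\dots$ be auxiliary independent $N(0,\mathbf I_n)$ vectors. Let $\mathcal F_t$ be generated by $\mathbf X^T\mathbf v_s$, $\mathbf X\mathbf u_s$ and $\mathbf z'_s$ for $s\le t$. We claim that, given $\mathcal F_t$, the block $\mathbf R_t=\mathbf P_t^\perp\mathbf X\mathbf Q_t^\perp$ is standard Gaussian on the corresponding subspace of matrices. The rest of $\mathbf X$ is determined by $\mathcal F_t$.

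This is clear for $t=0$. Assume it for $t-1$ and condition on $\mathcal F_{t-1}$, which determines $\mathbf v_t$. The vector $\mathbf R_{t-1}^T\mathbf v_t=\chi_t\mathbf u_t$ is standard Gaussian in dimension $d-t+1$ and is independent of $\mathbf P_t^\perp\mathbf R_{t-1}$. Condition on this vector too. Then
$$\mathbf P_t^\perp\mathbf R_{t-1}\mathbf u_t=\mathbf P_t^\perp\mathbf X\mathbf u_t\qquad\text{and}\qquad\mathbf P_t^\perp\mathbf R_{t-1}\mathbf Q_t^\perp=\mathbf R_t$$
are independent and standard Gaussian on their subspaces. The only new information about $\mathbf X$ in $\mathcal F_t$ consists of $\chi_t\mathbf u_t$ and $\mathbf P_t^\perp\mathbf X\mathbf u_t$. This proves the claim.

It follows that $\chi_t/\sqrt d\to1$ in probability, and that $\mathbf z_t=\mathbf P_t^\perp\mathbf X\mathbf u_t+\mathbf P_t\mathbf z_t'$ is $N(0,\mathbf I_n)$ and independent of $\mathcal F_{t-1}$. Also $\mathbf v_s^T\mathbf X\mathbf u_t=0$ for $s<t$, and $\mathbf v_t^T\mathbf X\mathbf u_t=\chi_t$. Hence
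$$\mathbf X\mathbf u_t=\mathbf z_t+\mathbf e_t,\qquad\mathbf e_t=\chi_t\mathbf v_t-\mathbf P_t\mathbf z_t.\tag{6}$$
Here $\mathbb E\|\mathbf P_t\mathbf z_t\|^2=t$, so $\|\mathbf e_t\|=O_P(\sqrt d)$. In the same way, $\mathbf X\mathbf u_{T+1}=\mathbf P_T^\perp\mathbf z$ for a standard Gaussian vector $\mathbf z$ independent of $\mathcal F_T$.

**Step 3: the size of $\rho_t$.** Let $B_q$ be a standard Brownian motion. The martingale $\sigma_q(B_q)$ has differential $\sigma_q'(B_q)\,dB_q$ and variance $\xi(q)$. Thus $\mathbb E\sigma_q'(B_q)^2=\xi'(q)$. By Eq. (5), $\sigma'_{q_t}(B_{q_t})$ is also a martingale.

Eq. (6) gives $\|\mathbf X\mathbf m_t-\sum_{s\le t}\eta_s\mathbf z_s\|=o_P(\sqrt n)$. Since $\sigma_q'$ is bounded and Lipschitz, the law of large numbers yields
$$\tfrac1n\mathbf h_s^T\mathbf h_t\to\xi'(q_{\min(s,t)-1}).$$
The limit is the Gram matrix of a sequence with orthogonal increments of squared lengths $\Delta_t>0$. As $\rho_t^2$ is a ratio of consecutive Gram determinants, $\rho_t^2/n\to\Delta_t$ in probability.

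**Step 4: the gain of a pass.** Put $\Psi_t=\sum_ia_i(\sigma_{q_t}(\mathbf x_i^T\mathbf m_t)-\bar\sigma)$, so that $\Psi_0=0$. Write $\mathbf p=\mathbf X\mathbf m_{t-1}+\eta_t\mathbf z_t$ and $\tilde{\mathbf h}=\mathbf a\odot\sigma'_{q_t}(\mathbf p)$. Taylor's formula gives
$$\Psi_t=\sum_ia_i(\sigma_{q_t}(p_i)-\bar\sigma)+\eta_t\tilde{\mathbf h}^T\mathbf e_t+O(\|\mathbf e_t\|^2).$$
Condition on $\mathcal F_{t-1}$ and apply Eq. (5). The first sum has mean $\Psi_{t-1}$ and variance $O(n)$. The vector $\tilde{\mathbf h}$ has independent bounded entries and mean $\mathbf h_t$, so $\tilde{\mathbf h}^T\mathbf v_t=\rho_t+O_P(1)$. Finally, $|\tilde{\mathbf h}^T\mathbf P_t\mathbf z_t|=O_P(\sqrt n)$ by Cauchy–Schwarz. Therefore
$$\Psi_t-\Psi_{t-1}=\eta_t\chi_t\rho_t+O_P(\sqrt n+d).$$
Since $\sqrt n+d=o(\sqrt{nd})$, we obtain $\Psi_T/\sqrt{nd}\to V$.

**Step 5: the output.** Let $r=\sqrt{1-q_T}$. Then $\mathbf X\hat{\mathbf w}=\mathbf X\mathbf m_T+r\mathbf P_T^\perp\mathbf z$. If $\mathbf P_T^\perp\mathbf z$ were replaced by $\mathbf z$, the objective would have conditional mean $\Psi_T$ and variance $O(n)$. It remains to bound the effect of this replacement.

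For the ReLU, the effect is at most $\sqrt n\|\mathbf P_T\mathbf z\|=O_P(\sqrt n)$.

For a step, put $\ell_i=(\mathbf P_T)_{ii}$, so that $\sum\ell_i=T$. At most $2T$ indices have $\ell_i>\frac12$. For any other index, $(\mathbf P_T^\perp\mathbf z)_i$ has conditional density at most $1$ and is conditionally independent of $(\mathbf P_T\mathbf z)_i$. The $i$-th summand changes only if the former lies in an interval of length $|(\mathbf P_T\mathbf z)_i|$. This has probability at most $\sqrt{\ell_i}$. The expected number of changed summands is thus at most $2T+\sqrt{nT}$.

In both cases $F(\hat{\mathbf w})=\Psi_T+O_P(\sqrt n)$. ∎

## Appendix B: Proof of Lemma 2

We again condition on $\mathbf a$. No bound below depends on it.

**Step 1: discretization.** Let $\mu$ be the standard Gaussian measure and $\mu_n$ the empirical measure of the data. For an affine halfspace $H$, write $F(H)=\sum_ia_i(\mathbb 1_H(\mathbf x_i)-\mu(H))$. We claim that
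$$\mathbb E\sup_{\mu(H\triangle H')\le\delta}|F(H)-F(H')|\le C\sqrt{nd}\,\big(\delta+\sqrt{d/n}\big)^{1/4}.\tag{7}$$

We use two standard properties of a class of sets with VC dimension $v$ [10, Chapter 8]. Its covering number at scale $u\le1$, in $L^2$ of any probability measure, is at most $(C/u)^{Cv}$. Also, $\mathbb E\sup|\mu_n-\mu|\le C\sqrt{v/n}$ over the class. Halfspaces and their symmetric differences have $v=O(d)$.

Let $R^2$ be the supremum of $\mu_n(H\triangle H')$ over the pairs in Eq. (7). Then $\mathbb ER^2\le\delta+C\sqrt{d/n}$. By symmetrization and Dudley's entropy bound, the left side of Eq. (7) is at most
$$C\sqrt{nd}\;\mathbb E\int_0^R\sqrt{\log(C/u)}\,du\le C'\sqrt{nd}\;\mathbb ER^{1/2}.$$
Jensen's inequality proves the claim.

Let $\mathcal N$ be a $\delta$-net of the sphere with $\log|\mathcal N|\le d\log(3/\delta)$. By Eq. (3), two halfspaces with the same threshold and unit normals $\mathbf w,\mathbf w'$ satisfy
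$$\mu(H\triangle H')=2\big(\tilde\xi(1)-\tilde\xi(\mathbf w^T\mathbf w')\big)\le\tfrac1\pi\arccos(\mathbf w^T\mathbf w')\le\|\mathbf w-\mathbf w'\|.$$
For a step, Eq. (7) therefore gives
$$\mathbb E\max F\le\mathbb E\max_{\mathcal N}F+(C\delta^{1/4}+o(1))\sqrt{nd}.\tag{8}$$
For the ReLU, $F(\mathbf w)-F(\mathbf w')$ is sub-Gaussian with parameter $C\sqrt n\|\mathbf w-\mathbf w'\|$. Dudley's bound gives a discretization error of at most $C\delta\sqrt{nd\log(3/\delta)}$, so Eq. (8) holds as well.

**Step 2: Gaussian replacement.** For $0<\beta\le1$, let $S(f)=\beta^{-1}\log\sum_{\mathbf w\in\mathcal N}e^{\beta f(\mathbf w)}$. Then
$$0\le S(f)-\max_{\mathcal N}f\le\beta^{-1}\log|\mathcal N|.$$
We replace the $n$ summands of $F$, one at a time, by independent centered Gaussian vectors with the same covariance $\tilde\xi(\mathbf w^T\mathbf w')$.

Let $Y$ be a summand or its replacement, and let $f$ be the sum of the others. Write $\langle\cdot\rangle$ for the average over $\mathcal N$ with weights proportional to $e^{\beta f}$. Then
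$$S(f+Y)-S(f)=\Lambda(\beta)/\beta,\qquad\Lambda(s)=\log\langle e^{sY}\rangle.$$
Since $Y$ is independent of $f$, the expectations of $\Lambda'(0)$ and $\Lambda''(0)$ depend only on its mean and covariance. The derivative $\Lambda'''$ is a third central moment, so for $0\le s\le1$,
$$|\Lambda'''(s)|\le8\,\frac{\langle|Y|^3e^{sY}\rangle}{\langle e^{sY}\rangle}\le8\,\langle|Y|^3e^{|Y|}\rangle\langle e^{|Y|}\rangle.$$
The right side has bounded expectation, because the coordinates of $Y$ are uniformly sub-Gaussian. Each replacement thus changes $\mathbb ES$ by $O(\beta^2)$. Taking $\beta=(d/n)^{1/3}$ gives
$$\mathbb E\max_{\mathcal N}F\le\sqrt n\,\mathbb E\max_{\mathcal N}G+O_\delta(n^{1/3}d^{2/3}),\tag{9}$$
where $G$ is Gaussian with covariance $\tilde\xi(\mathbf w^T\mathbf w')$. The last term is $o(\sqrt{nd})$.

**Step 3: the Gaussian maximum.** Let $\zeta$ be the Taylor polynomial of $\tilde\xi$ of degree $D$. Decompose $G=G_1+G_2$ into independent processes with kernels $\zeta$ and $\tilde\xi-\zeta$. The Gaussian maximal inequality gives
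$$\mathbb E\max_{\mathcal N}G_2\le\sqrt{2\big(\tilde\xi(1)-\zeta(1)\big)\,d\log(3/\delta)}.\tag{10}$$

Put $\phi(q)=\xi''(\max(q,q_\star))^{-1/2}$ and $\phi(1)=0$. This function is continuous and nonincreasing, and it is concave by (C). Apply Fact 1 to $G_1$ with $\phi+\tau$, and let $\tau\downarrow0$. Since $\zeta'\le\xi'$ and $\phi'\le0$,
$$\lim\frac{\mathbb E\max G_1}{\sqrt d}\le\frac12\left(-\int_{q_\star}^1\xi'\phi'\,dq+\int_0^1\frac{dq}\phi\right).$$
The second integral equals $c(\xi)$. By Tonelli's theorem and $\xi'(q_\star)=q_\star\xi''(q_\star)$,
$$-\int_{q_\star}^1\xi'\phi'\,dq=\xi'(q_\star)\phi(q_\star)+\int_{q_\star}^1\xi''\phi\,dq=c(\xi).$$
Combine this with Eqs. (8)–(10). Take the limit in $n$ and $d$, then let $D\to\infty$, and finally let $\delta\to0$. ∎

## Appendix C: Proof of Lemma 3

Write $\phi=(\xi'')^{-1/2}$. For the ReLU, $\phi(q)=\sqrt{2\pi}(1-q^2)^{1/4}$, which is concave.

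For a step, substitute $q=(1-z)/(1+z)$ with $0<z<1$, and put
$$b=\kappa^2z,\qquad A=1-z+b(1+z),\qquad N=z\frac{dA}{dz}=-z+b(1+2z).$$
Eq. (3) gives
$$\xi'(q)=\frac{e^{-\kappa^2(1+z)/2}(1+z)}{4\pi\sqrt z},\qquad\frac{\xi''(q)}{\xi'(q)}=\frac{(1+z)A}{4z}.$$
Hence $q\ge q_\star$ is equivalent to $(1-z)A\ge4z$, that is, to
$$6z-1-z^2\le b(1-z^2).\tag{11}$$

Let $\psi(z)=(1+z)\phi(q)$. Then $\psi''(z)=4(1+z)^{-3}\phi''(q)$, and $\psi$ is a positive constant times $e^{\kappa^2z/4}z^{3/4}A^{-1/2}$. So $\phi''$ has the sign of $E=16z^2A^2\psi''/\psi$. Logarithmic differentiation gives
$$\begin{aligned}E&=\big((b+3)A-2N\big)^2-12A^2-16bzA+8N^2\\&=3(6z-1-z^2)-12b(1+4z-z^2)+6b^2(1-z)^2+4b^3(1-z^2)+b^4(1+z)^2.\end{aligned}$$
For $\kappa=0$, the inequality $E\le0$ is exactly Eq. (11).

For $|\kappa|\le2$, we have $0\le b\le4z$. Applying first Eq. (11) and then $b\le4z$ yields
$$\begin{aligned}E&\le b\left[-9-48z+9z^2+6b(1-z)^2+4b^2(1-z^2)+b^3(1+z)^2\right]\\&\le b\left[-9+z\left(-24+25z+88z^2+64z^3+64z^4\right)\right].\end{aligned}$$
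The same two inequalities imply $4z^3-z^2+2z-1\le0$. This cubic is increasing and equals $0.062$ at $z=0.45$, so $z<0.45$. The inner polynomial in the last display is increasing and is below $14$ at $z=0.45$. Thus $E\le b(-9+0.45\cdot14)\le0$. ∎

For $\kappa^2=14/3$, equality holds in Eq. (11) at $z=\frac12$, and there $E>41$. This proves the remark in Section 3.4.

## Appendix D: Lemma for Proving Theorem 1 and Theorem 2

**Lemma 4.** *Suppose that (C) holds. For every integer $k\ge2$, there is a schedule with $T=O(k\log k)$ and $V\ge c(\xi)-C/k$, where $C$ depends only on $\sigma$.*

**Proof.** For the first $k$ passes, take $q_t=\Gamma(q_{t-1})$, where $\Gamma(q)=\xi'(q)/\xi''(q_\star)$. The map $\Gamma$ is increasing, strictly convex, and tangent to the diagonal at $q_\star$, with $\Gamma''(q_\star)>0$. Hence, for some $\lambda>0$,
$$q+\lambda(q_\star-q)^2\le\Gamma(q)<q_\star\qquad(0\le q<q_\star).$$
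So $1/(q_\star-q_t)$ increases by at least $\lambda$ at each step, and $q_\star-q_k\le1/(\lambda k)$. For $t\le k$, we have $\Delta_t=\xi''(q_\star)(q_t-q_{t-1})$. These passes therefore contribute
$$q_k\sqrt{\xi''(q_\star)}\ge q_\star\sqrt{\xi''(q_\star)}-C/k.$$

Continue the schedule with the points
$$p_j=1-(1-q_\star)(1-1/k)^j,\qquad0\le j\le J=\lceil4k\log k\rceil.$$
The function $\phi=(\xi'')^{-1/2}$ is concave on $[q_\star,1)$ and tends to zero at $1$. Thus $\phi(p_{j+1})\ge(1-1/k)^2\phi(p_{j-1})$. The gaps between the $p_j$ decrease and $\xi''$ increases. For $1\le j<J$, the step from $p_j$ to $p_{j+1}$ therefore contributes
$$\sqrt{(p_{j+1}-p_j)\big(\xi'(p_j)-\xi'(p_{j-1})\big)}\ge\frac{p_{j+1}-p_j}{\phi(p_{j-1})}\ge\Big(1-\frac1k\Big)^2\int_{p_j}^{p_{j+1}}\sqrt{\xi''}\,dq.$$
The integral of $\sqrt{\xi''}$ over $[p_0,p_1]$ is $O(1/k)$. Its integral over $[p_J,1]$ is $O((1-p_J)^{1/4})=O(1/k)$. Summing the contributions proves the lemma. ∎

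## Appendix E: Proofs of Theorem 1 and Theorem 2

Let $\sigma$ be the ReLU or a step with $|\kappa|\le2$. Write $c=c(\xi)$ and $M=\max F/\sqrt{nd}$. Lemmas 2 and 3 give $\limsup\mathbb EM\le c$. Lemmas 1 and 4, with $k$ of order $1/\epsilon$, give
$$\mathbb P\big(F(\hat{\mathbf w})\ge(c-\epsilon/2)\sqrt{nd}\big)\to1.\tag{12}$$
For any fixed unit vector $\mathbf w$, we also have $M\ge F(\mathbf w)/\sqrt{nd}$, and the right side has $L^1$ norm $O(d^{-1/2})$. Together with Eq. (12) for every $\epsilon$, this gives $\mathbb E(c-M)_+\to0$. Consequently,
$$\mathbb E|M-c|=\mathbb E(M-c)+2\,\mathbb E(c-M)_+\to0.\tag{13}$$

**Theorem 1.** The vectors $y_i\mathbf x_i$ are independent standard Gaussians. With these rows and all $a_i=1$, we have $F/n=\Phi(\kappa)-\mathcal E_\kappa$. Both parts now follow from Eqs. (12) and (13).

At $\kappa=0$, we have $\xi''(q)=\frac1{2\pi}q(1-q^2)^{-3/2}$ and $q_\star=1/\sqrt2$. Substituting $q=\cos\theta$ and then $s=\sqrt{\tan\theta}$ in Eq. (4) gives
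$$\sqrt{2\pi}\,c_0=1+\int_0^{\pi/4}\sqrt{\cot\theta}\,d\theta=1+2\int_0^1\frac{ds}{1+s^4}=1+\frac{\pi+2\log(1+\sqrt2)}{2\sqrt2}.\qquad∎$$

**Theorem 2.** Take $\mathbf X=\mathbf W$. On the sphere, $g=F+\bar\sigma\sum_ia_i$, and the last term is $O_P(\sqrt n)$. By homogeneity, the maxima of $g$ over the ball and the sphere agree when the latter is positive. So Eqs. (12) and (13) apply.

Here $\xi''(\cos\theta)=1/(2\pi\sin\theta)$. The equation for $q_\star=\cos\theta_\star$ becomes $\cot\theta_\star=\pi-\theta_\star$, and Eq. (4) gives the stated constant. ∎

## Appendix F: Proof of Corollary 1

Let $F_\kappa$ be the objective in Eq. (2) for the step at $\kappa\in\mathbb R$, and put $M_\kappa=\max F_\kappa$. We first show that
$$\sup_\kappa M_\kappa/\sqrt{nd}\to c_0\quad\text{in }L^1.\tag{14}$$

Choose a finite set $\mathcal K$ such that $\Phi(\mathcal K)$ is a $\delta$-net of $(0,1)$. By Eq. (7), restricting $\kappa$ to $\mathcal K$ costs at most $(C\delta^{1/4}+o(1))\sqrt{nd}$ in expectation. Changing one data point changes $M_\kappa$ by at most $1$, so its variance given $\mathbf a$ is at most $n$. Hence, given $\mathbf a$,
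$$\mathbb E\max_{\kappa\in\mathcal K}M_\kappa\le\max_{\kappa\in\mathcal K}\mathbb EM_\kappa+|\mathcal K|\sqrt n.$$
By Eq. (3), the derivative of the step kernel is largest at $\kappa=0$. Lemma 2 therefore gives $\limsup\mathbb EM_\kappa/\sqrt{nd}\le c_0$ for every real $\kappa$. Letting $\delta\to0$ gives the same bound for $\mathbb E\sup_\kappa M_\kappa$. Since $\sup_\kappa M_\kappa\ge M_0$, Eq. (14) follows from Eq. (13).

For (a), take $a_i=y_i$. The classifier that predicts $+1$ exactly when $\mathbf x^T\mathbf w\ge\kappa$ has error
$$\frac12-\frac{F_\kappa(\mathbf w)}n+\frac{\Phi(\kappa)-\frac12}n\sum_iy_i.$$
The supremum over $\kappa$ of the absolute value of the last term has expectation $O(n^{-1/2})$. Now apply Eq. (14).

For (b), take all labels equal to $1$ in Theorem 1. Almost surely, every hyperplane through the origin contains fewer than $d$ data points. The depth thus differs from $\min\mathcal E_0$ by at most $d/n=o(\sqrt{d/n})$.

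For (c), take all $a_i=1$. The statistic equals $\sup_{\kappa,\mathbf w}|F_\kappa(\mathbf w)|/n$. Since $-F_\kappa(\mathbf w)=\lim_{s\downarrow-\kappa}F_s(-\mathbf w)$, the absolute value can be removed, and Eq. (14) completes the proof. ∎
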